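# NEARLY LOGARITHMIC IMBALANCE IN ROTATING STAFF ROSTERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rotating roster with $N$ rows gives all staff members the same workload after $N$ weeks. We ask how unequal their shares of early and late shifts must be over shorter periods. In the model of Felici and Gentile, every feasible roster can be rearranged, keeping feasibility and objective value, so that over any period any two staff members work the same number of shifts from any band of starting times, up to $O(\log N\log\log N)$. On some instances with $N+1$ work shifts every feasible roster has imbalance $\Omega(\log N)$. The upper bound comes from a new discrepancy theorem: for fixed $k$, any $n$ elements carrying $k$ linear orders can be listed so that every prefix meets every interval of every order in its proportional share, up to $O(\log n\log\log n)$. For $k\ge3$ earlier methods give $O(\log^{3/2}n)$. Our results are existential and asymptotic.

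*Key words:* Rostering Problems, Fairness, Discrepancy, Steinitz Lemma.

## 1. Introduction

In the Staff Rostering Problem (SRP) of Felici and Gentile [10], shifts are written in a table with $N$ rows and seven columns, and each staff member moves down one row per week, cyclically. Work shifts are identified by their starting times. The rotation is fair over $N$ weeks. With 100 staff members this is almost two years, and meanwhile one person may work mostly at dawn and another mostly in the evening.

The model contains a way to correct this. Cut the table after every Sunday rest, as in Figure 1. The resulting *Sunday blocks* can be permuted without changing feasibility or objective value. In [10] this *Sunday symmetry* is an obstacle to Branch & Bound. We ask how much fairness it can provide.

| Block | MON | TUE | WED | THU | FRI | SAT | SUN |
|---|---|---|---|---|---|---|---|
| A | 9.00 | 9.00 | OFF | 7.00 | 7.00 | 7.00 | OFF |
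| B | 13.00 | 13.00 | OFF | OFF | 6.00 | 6.00 | 6.00 |
| B | 6.00 | OFF | 15.00 | 15.00 | 15.00 | 15.00 | OFF |
| C | 7.00 | 7.00 | 7.00 | 7.00 | 7.00 | OFF | OFF |

Figure 1: A roster table with three Sunday blocks

A *band* is the set of work shifts whose starting times lie in a given interval. The *imbalance* of a roster is the largest difference between the numbers of shifts from one band worked by two staff members, over all bands and all periods of consecutive days.

Suppose that a staff member gives each work shift a burden in $[0,1]$ that is monotone or single-peaked in the starting time. The upper level sets of this burden are bands. Hence, by his or her own measure, the workloads of any two people differ by at most the imbalance. The planner does not need to know these preferences.

We determine the best general guarantee up to a factor $\log\log N$.

**Theorem 1.1.** *Every feasible SRP roster with $N\ge16$ rows can be transformed, by permuting its Sunday blocks, into a feasible roster with the same objective value and imbalance $O(\log N\log\log N)$. The constant is absolute. Conversely, there are feasible instances with $N$ staff members and $N+1$ work shifts on which every feasible roster has imbalance $\Omega(\log N)$.*

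In particular, the guarantee can be met by an optimal roster. The upper bound follows from a statement that does not mention rosters.

**Theorem 1.2.** *For every $k$ there is a constant $C_k$ with the following property. Let $|E|=n\ge3$ and let $\pi_1,\dots,\pi_k:E\to\{1,\dots,n\}$ be bijections. Then $E$ can be listed as $e_1,\dots,e_n$ so that, for all $l\le k$ and all $m,\theta\in\{1,\dots,n\}$,*

$$\Big|\,\#\{a\le m:\ \pi_l(e_a)\le\theta\}-\frac{m\theta}{n}\Big|\le C_k\log n\,\log\log n .$$

Section 2 reviews earlier work. Section 3 states the model and derives Theorem 1.1 from Theorem 1.2. Section 4 splits the incidence vector of each element into three parts, and Section 5 uses this splitting to locate the elements in time. Section 6 completes the proof and states what remains open.

## 2. Literature review

Classical days-off models, such as that of Burns and Carter [5], determine the size of the workforce. Gachet and Meunier [11] and van Lieshout and van Rossum [13] study assignments of periodic tasks that are balanced in the long run. Adams and Segal-Halevi [1] require fairness after every round, but their sequences of assignments are not subject to rostering rules. Tijdeman's chairman assignment theorem [18] balances the classes of a single partition at all times.

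Theorem 1.2 is a rearrangement theorem of Steinitz type. The general results [12, 16] give bounds that grow polynomially with the dimension, which here is $kn$. Schmidt's theorem [17] gives the lower bound $\Omega(\log n)$ already for $k=1$; see Cooper [9].

For $k\le2$, recursive halving gives $O(\log n)$, since two permutations have constant discrepancy (see [4]). Three permutations can have discrepancy $\Omega(\log n)$ [14], and for $k\ge3$ halving gives only $O(\log^2n)$.

The closest earlier result is due to Nikolov [15]. His argument, based on Banaszczyk's theorem on signed series [2], signs the elements of any prescribed list so that all prefixes have discrepancy $O(\log^{3/2}n)$ in all $k$ orders. Chobanyan's transference principle [6] turns this into Theorem 1.2 with the bound $O(\log^{3/2}n)$, which is the best we know of. Wei [19] recently proved that $\log^{3/2}n$ is optimal for the signing problem, already for $k=1$. Thus Theorem 1.2 cannot be obtained by improving the worst-case signing bound.

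Our proof uses the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [3]. It also borrows their idea of cancelling a rounding error by means of elements that are not yet rounded. The weights of Section 4 are relatives of Lewis weights [8], and we bound them by a log-determinant argument of the kind used for ridge leverage scores [7]. The new ingredient is a splitting whose variances telescope over the levels of a halving procedure.

## 3. Rosters and Sunday Blocks

The cells of the table are read row by row as a circular sequence. As in [10], a roster is *feasible* if it assigns one shift to each cell and satisfies the following conditions:

- each column contains each work shift at least as often as it is demanded;
- no two consecutive cells contain a forbidden pair of shifts;
- each row contains exactly two rest shifts;
- any six consecutive cells contain a rest shift;
- any four consecutive rows contain a rest shift on Sunday.

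The objective is a sum of weights of the pairs of shifts in consecutive cells.

Each Sunday block has at most four rows, ends with a Sunday rest, and is preceded by one. Permuting the blocks therefore preserves the rows, the lengths of the work stretches, the distances between Sunday rests and the multiset of consecutive pairs. So it preserves feasibility and objective value.

**Proposition 3.1.** *Theorem 1.2 implies the upper bound in Theorem 1.1.*

*Proof:* Let $E$ be the set of blocks, so that $N/4\le n\le N$. For $l=1,\dots,28$, order the blocks by their $l$-th cell: first the work shifts by starting time, then the rest shift, then the blocks with fewer than $l$ cells. List the blocks by Theorem 1.2, and let $\Delta$ be its bound.

Any circular run of $m$ blocks, of any length, contains $m|Y|/n+O(\Delta)$ members of any interval $Y$ of any of these orders. The blocks whose $l$-th cell belongs to a given band form such an interval. So do the blocks that have an $l$-th cell.

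Let the band occupy $B\le7N$ cells of the table. Summing over $l$, the run has $7Nm/n+O(\Delta)$ cells, of which $Bm/n+O(\Delta)$ belong to the band. In $T$ days a staff member covers a run of blocks and at most 54 further cells. He or she therefore works $TB/(7N)+O(\Delta)$ shifts of the band, and the main term is the same for everyone. □

**Proposition 3.2.** *There are feasible instances with $N$ staff members and $N+1$ work shifts on which every feasible roster has imbalance $\Omega(\log N)$.*

*Proof:* Take shifts $s_0,\dots,s_N$ with increasing starting times and no forbidden pairs. Demand $N$ copies of $s_0$ on Monday, Tuesday, Thursday and Friday, and one copy of each of $s_1,\dots,s_N$ on Wednesday. All rests then fall on weekends. The feasible rosters correspond to the permutations $\sigma$, where row $a$ has shift $s_{\sigma(a)}$ on Wednesday.

In the first $m$ weeks, the member starting in row 1 works $\#\{a\le m:\sigma(a)\le\theta\}$ shifts of the band $\{s_1,\dots,s_\theta\}$. The average over all members is $m\theta/N$.

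Schmidt's theorem [17] states that, for any $N$ points of the unit square, the number of points in some box $[0,x]\times[0,y]$ differs from $Nxy$ by $\Omega(\log N)$. Apply it to the points $(a/N,\sigma(a)/N)$. Rounding $x$ and $y$ down to multiples of $1/N$ changes the difference by at most 2. □

In this instance the identity permutation has imbalance at least $\lfloor N/2\rfloor$, so the order of the blocks does matter.

## 4. Splitting the Incidence Vectors

From now on $k$ is fixed and $n$ is large; bounded $n$ is absorbed by $C_k$. We write $a\lesssim b$ if $a\le Cb$ for a constant depending only on $k$. Put

$$J=\lceil\log_2n\rceil,\qquad R=\lceil12\log_2J\rceil,\qquad L=2^R\ge J^{12}.$$

For an index $i=(l,\theta)$ let $v_e(i)=1$ if $\pi_l(e)\le\theta$, and $v_e(i)=0$ otherwise. For $c\in\mathbb R^E$ write $Vc=\sum_ec_ev_e$.

We use the following standard identity. For vectors $y_f$ in a Hilbert space and weights $b_f\ge0$, put $Q=(I+\sum_fb_fy_fy_f^T)^{-1}$. Then

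$$\langle y,Qy\rangle=\min_c\Big\{\Big\|y-\sum_fc_fy_f\Big\|^2+\sum_f\frac{c_f^2}{b_f}\Big\},\tag{1}$$

where $c_f=0$ if $b_f=0$. The minimizer is $c_f=b_f\langle y_f,Qy\rangle$, and its residual is $Qy$.

**Haar coordinates**

Let $\nu$ be a probability vector on $E$. Define

$$x_l(e)=\sum_{f:\,\pi_l(f)<\pi_l(e)}\nu_f,\qquad \chi_e=\big(\mathbf 1_{[x_l(e),1)}\big)_{l\le k}\in L^2[0,1]^k .$$

The Haar functions of *scale* $q\ge0$ take the values $\pm1$ on the halves of a half-open dyadic interval of length $2^{-q}$. We count the constant function 1 in scale 0, and take one copy of the system for each order $l$. Put $\hat\chi_e(h)=2^q\langle\chi_e,h\rangle$ for $h$ of scale $q$. We need three facts.

- (H1) $|\hat\chi_e(h)|\le1$, and for $h$ in copy $l$ this coefficient vanishes unless $x_l(e)$ lies in the support of $h$. So $\chi_e$ has at most $2k$ nonzero coefficients per scale.
- (H2) The functions $2^{q/2}h$ form an orthonormal basis.
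- (H3) Let $\nu>0$ and $0\le b_f\le\min\{\lambda\nu_f,\tau\}$. The elements with $x_l(f)$ in a dyadic interval of length $2^{-q}$ have total $b$-weight at most $\lambda2^{-q}+\tau$.

For (H3), note that for all these elements except the last one, the disjoint intervals $[x_l(f),x_l(f)+\nu_f)$ lie inside the dyadic interval.

**Weights adapted to a resolution**

The next proposition gives each element a weight. An element of small weight can be approximated, at resolution $1/D$, by a combination with small coefficients. The measure defining the resolution must dominate the weights themselves, and this requires a fixed point.

**Proposition 4.1.** *Let $D\ge1$ and let $\mu$ be a probability vector on $E$. There are a probability vector $\nu>0$ with $\nu\ge\mu/2$, and weights $A\in[0,1]^E$ with $A\lesssim D\nu$, having the following property. Whenever $A_e<\tau\le1$, some $c\in\mathbb R^E$ satisfies*

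$$D\Big\|\chi_e-\sum_fc_f\chi_f\Big\|^2+\sum_f\frac{c_f^2}{\min\{\tau,A_f\}}\le2.\tag{2}$$

*Proof:* First, fix any probability vector $\nu$. For $a\in\mathbb R_+^E$ put

$$M(a)=I+D\sum_fa_f\chi_f\chi_f^T,\qquad \ell_e(a)=D\langle\chi_e,M(a)^{-1}\chi_e\rangle .$$

The Gram matrix of the $\chi_e$ is affine in $\nu$, so $\ell_e$ is smooth in $(a,\nu)$. It is nonincreasing in $a$. Solve

$$a_e'(\tau)=\min\{1,\max\{0,\ell_e(a(\tau))-1\}\},\qquad a(0)=0,$$

on $[0,1]$, and set $A=a(1)$. The right-hand side is Lipschitz, so $A$ is continuous in $\nu$.

If $\ell_e(a(\tau))\ge2$, then $a_e'=1$ on $[0,\tau]$ and $A_e\ge\tau$. Hence $A_e<\tau$ implies $\ell_e(a(\tau))<2$. Since $a_f(\tau)\le\min\{\tau,A_f\}$, identity (1) gives (2).

Second, we bound $W=\sum_eA_e$. As $a_e'>0$ only when $\ell_e>1$,

$$\frac{d}{d\tau}\log\det M(a(\tau))=\sum_ea_e'\ell_e\ge\sum_ea_e' .$$

Thus $W\le\log\det M(A)$. In the basis (H2), the operator $M(A)-I$ has at most $2k2^q$ diagonal entries of scale $q$. By (H1) their sum is at most $2kDW2^{-q}$. Hadamard's inequality and concavity give

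$$W\le2k\sum_{q\ge0}2^q\log(1+DW4^{-q})\lesssim\sqrt{DW},$$

where we used $\log(1+x)\le\min\{x,4x^{1/4}\}$. Therefore $W\le KD$ for a constant $K=K(k)$.

Finally, consider the map

$$\nu\mapsto\frac\mu2+\frac1{4KD}\Big(A+\frac{2KD-W}{n}\mathbf 1\Big).$$

It sends the probability simplex continuously into itself. By Brouwer's theorem it has a fixed point, which has all the required properties. □

**The splitting**

At level $j$ of our procedure, about $2^{-j}n$ elements will be undecided at any given time. We split their vectors into three parts. The first part will be cancelled, the second balanced by the Gram–Schmidt walk, and the third left to chance.

**Theorem 4.2.** *For $0\le j<J$ there are vectors $c_e^j\in\mathbb R^E$, numbers $z_e^j(i)$, and vectors $u_e^j,\beta_i^j$ in a Euclidean space, such that*

$$v_e(i)=(Vc_e^j)(i)+\langle\beta_i^j,u_e^j\rangle+z_e^j(i)\tag{3}$$

*and, for all $e$, $f$, $i$ and $j$:*

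*(a) $\|u_e^j\|\le1$ and $\sum_j\|\beta_i^j\|^2\lesssim JR^2$;*

*(b) $|z_e^j(i)|\lesssim R$ and $\sum_j2^{-j}\sum_ez_e^j(i)^2\lesssim J$;*

*(c) $|c_e^j(f)|\lesssim2^{-j}J^2/L$ and $\sum_ec_e^j(f)^2\lesssim2^{-j}J^3/L$.*

*Proof:* Let $S=\lceil J/R\rceil$, so that $L^S\ge n$. Let $A^S\equiv1$ and let $\nu^S$ be uniform. For $s=S-1,\dots,1$, obtain $(\nu^s,A^s)$ from Proposition 4.1 with $D=L^s$ and $\mu=\nu^{s+1}$. Put $A^0\equiv0$ and $\nu^0=\nu^1$. For $0\le s<S$ we then have

$$A^s\lesssim L^s\nu^s,\qquad A^{s+1}\lesssim L^{s+1}\nu^s.$$

For $s=0$ and $D=1$, the left side of (2) is at most $k$ when $c=0$.

At level $j$ put $p=2^{-j}$, $\tau=p/L$ and $\tau'=pL$. The *class* of $e$ at level $j$ is the largest $s<S$ with $A_e^s<\tau$. Then $A_e^{s+1}\ge\tau$. We treat each $s$ separately, using the Haar coordinates of $\nu^s$.

*First, we choose coordinates that do not depend on $j$.* Keep the scales $q<(s+5)R$, and define

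$$\alpha_q=\min\{J,\max\{1,L^s2^{-q}\}\},\qquad y_f=\big(\sqrt{\alpha_q}\,\hat\chi_f(h)\big)_h .$$

For $i=(l,\theta)$ let $x^*=x_l(\pi_l^{-1}(\theta))$. Let $\rho_i$ have entries $h(x^*)/\sqrt{\alpha_q}$ in copy $l$, and zero entries in the other copies. There are $O(J)$ scales, and $1/\alpha_q\le1/J+\min\{1,2^qL^{-s}\}$. Hence

$$\|y_f\|^2\lesssim J^2,\qquad\|\rho_i\|^2\lesssim R.\tag{4}$$

The number $v_f(i)$ is the value at $x^*$ of the $l$-th component of $\chi_f$. The truncated Haar expansion $\langle\rho_i,y_f\rangle$ is the average of this component over the dyadic interval of length $L^{-s-5}$ containing $x^*$. Thus

$$v_f(i)=\langle\rho_i,y_f\rangle+g_f(i),$$

where $|g_f(i)|\le1$, and $g_f(i)=0$ unless $x_l(f)$ lies in that interval.

For $\sigma>0$ put

$$b_f(\sigma)=\min\{\sigma,\ L^2(A_f^s+A_f^{s+1})\},\qquad Q(\sigma)=\Big(I+\sum_fb_f(\sigma)y_fy_f^T\Big)^{-1}.$$

The matrices $Q(\sigma)$ lie between $0$ and $I$ and are nonincreasing in $\sigma$. Since $b_f(\sigma)\lesssim L^{s+3}\nu_f^s$, fact (H3) gives

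$$\sum_fb_f(\sigma)g_f(i)^2\lesssim L^{-2}+\sigma.\tag{5}$$

*Second, we prove two estimates for the set $E'$ of elements of class $s$ at level $j$.* Every $e\in E'$ has $b_e(\sigma)=\sigma$ for $\sigma\in\{\tau,\tau'\}$. Since $Q(Q^{-1}-I)Q\preceq Q$, for these two values and any vector $w$,

$$\sigma\sum_{e\in E'}\langle w,Q(\sigma)y_e\rangle^2\le\langle w,Q(\sigma)w\rangle.\tag{6}$$

The other estimate is

$$\langle y_e,Q(\tau)y_e\rangle\lesssim R\qquad(e\in E').\tag{7}$$

To prove it, insert the vector $c$ of (2) into (1). The penalty term is $O(1)$, because $b_f(\tau)\ge\min\{\tau,A_f^s\}$. The scales with $2^q\le L^s$ have $\alpha_q\le L^s2^{-q}$, so by (H2) and (2) they contribute $O(1)$ in total.

There remain fewer than $5R$ scales, all with $\alpha_q=1$. At such a scale let $E_h$ be the set of elements with $x_l(f)$ in the support of $h$, where $l$ is the copy of $h$. By (H1) and Cauchy–Schwarz,

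$$\Big(\sum_fc_f\hat\chi_f(h)\Big)^2\le\Big(\sum_{f\in E_h}A_f^s\Big)\Big(\sum_{f\in E_h}\frac{c_f^2}{A_f^s}\Big).$$

The first factor is $O(1)$ by (H3). Summed over $h$, the second factor is $O(1)$ by (2). The vector $y_e$ itself also contributes $O(1)$ per scale. This proves (7).

*Third, we define the splitting.* For $e\in E'$ let

$$c_e^j(f)=b_f(\tau)\langle y_f,Q(\tau)y_e\rangle,\qquad w_i=\sum_fb_f(\tau)g_f(i)y_f,\qquad\Gamma_{s,j}=Q(\tau)-Q(\tau')\succeq0 .$$

We have $y_e-\sum_fc_e^j(f)y_f=Q(\tau)y_e$ and $\sum_fc_e^j(f)g_f(i)=\langle w_i,Q(\tau)y_e\rangle$. Therefore

$$v_e(i)-(Vc_e^j)(i)=\langle\rho_i,\Gamma_{s,j}y_e\rangle+z_e^j(i),$$

where

$$z_e^j(i)=\langle\rho_i,Q(\tau')y_e\rangle+g_e(i)-\langle w_i,Q(\tau)y_e\rangle .$$

By (7), $\|\Gamma_{s,j}^{1/2}y_e\|^2\le K'R$ for a constant $K'$. Take the direct sum of the coordinate spaces of all classes. Let $u_e^j$ equal $\Gamma_{s,j}^{1/2}y_e/\sqrt{K'R}$ in the summand of the class of $e$, and zero elsewhere. Let $\beta_i^j$ equal $\sqrt{K'R}\,\Gamma_{s,j}^{1/2}\rho_i$ in summand $s$, for every $s$. Then (3) holds and $\|u_e^j\|\le1$.

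*Finally, we verify the bounds.* For fixed $s$, the matrix $\Gamma_{s,j}$ is a sum of $2R$ consecutive increments $Q(2^{-a-1})-Q(2^{-a})$. Each increment is used for at most $2R$ values of $j$, so

$$\sum_j\Gamma_{s,j}\preceq2R\,I .$$

By (4), each class contributes $O(R^3)$ to $\sum_j\|\beta_i^j\|^2$. There are $S\lesssim J/R$ classes, and (a) follows.

Taking $c_f=b_f(\tau)g_f(i)$ in (1) and using (5) gives $\langle w_i,Q(\tau)w_i\rangle\lesssim L^{-2}+\tau$. With (4), (7) and Cauchy–Schwarz, this yields $|z_e^j(i)|\lesssim R$. Now apply (6) to the first and third terms of $z_e^j(i)$, and (5) with $\sigma=\tau'$ to the second:

$$p\sum_{e\in E'}z_e^j(i)^2\lesssim\frac p{\tau'}R+\frac p{\tau'}(L^{-2}+\tau')+\frac p\tau(L^{-2}+\tau)\lesssim\frac RL+p .$$

Summing over classes and levels gives (b).

By (4), $|c_e^j(f)|\lesssim\tau J^2$. By (6) with $w=b_f(\tau)y_f$, we have $\sum_{e\in E'}c_e^j(f)^2\lesssim\tau J^2$. Summing over classes gives (c). □

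## 5. Locating the Elements in Time

We assign each element a time in $[0,1]$ by successive refinements. Ordinary halving would separate the two sides of a dyadic point once and for all. We keep some elements on that point instead, so that errors made there can be cancelled.

**The procedure**

At level $j$, put $p=2^{-j}$ and let $T_j=\{0,p,2p,\dots,1\}$. The intervals between consecutive points of $T_j$ are called *slots*. Each element has a probability distribution on $[0,1]$ of one of two types:

- a *settled* element is uniform on one slot;
- an element *pending* at an interior point $t\in T_j$, with *share* $\sigma_e$, has mass $\sigma_e$ uniform on $[t-p,t]$ and mass $1-\sigma_e$ uniform on $[t,t+p]$.

Let $F_e$ be its distribution function, $U_e^j$ its closed support, and $P_j(t)$ the set of elements pending at $t$. The error at level $j$ is

$$X^j(t)=\sum_e(F_e(t)-t)\,v_e .$$

At level 0 all elements are settled in $[0,1]$, so $X^0=0$. We pass from level $j$ to level $j+1$ by two draws and a repair.

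*First draw.* A settled element is selected with probability $1/4$, and then becomes pending at the midpoint of its slot with share $1/2$. A pending element is selected with probability $1/2$, and then stays pending at the same point with the same share.

An unselected element is spread over two slots of level $j+1$. If it was settled, these are the halves of its slot, with mass $1/2$ each. If it was pending at $t$, they are $[t-p,t-p/2]$ and $[t+p/2,t+p]$, with masses $\sigma_e$ and $1-\sigma_e$.

*Second draw.* Each unselected element settles in one of its two slots, with probability equal to its mass there.

Each draw preserves the expectation of $F_e$, and $U_e^{j+1}\subseteq U_e^j$. For an element taking part in a draw, write its outcome as $\varepsilon_e\in\{0,1\}$, with mean $\bar\varepsilon_e$. The change in $F_e$ is

$$\eta_e(t)=(\varepsilon_e-\bar\varepsilon_e)\,\delta_e(t).$$

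Here $|\delta_e|\le1$, and $\delta_e$ is linear on the slots of level $j+1$ and vanishes outside the interior of $U_e^j$. In particular, it is nonzero at no more than three points of $T_{j+1}$. For the other elements put $\eta_e=0$.

The outcomes of different elements are coupled by the following theorem [3, Theorem 1.3 of the arXiv version]. *For vectors $w_e$ of Euclidean norm at most 1 and $x^0\in[-1,1]^E$, there is a random $x\in\{-1,1\}^E$ such that, for every $\lambda$,*

$$\mathbb E\exp\Big\langle\lambda,\sum_e(x_e-x_e^0)w_e\Big\rangle\le\exp(20\|\lambda\|^2).$$

We apply it with $x^0_e=2\bar\varepsilon_e-1$ and $w_e=\frac12\big(\mathbf 1_e,(\delta_e(t)u_e^j)_{t\in T_{j+1}}\big)$, where $\mathbf 1_e$ is a unit vector of $\mathbb R^E$. Conditionally on the past, each draw then satisfies

$$\mathbb E\exp\Big(\sum_e\lambda_e(\varepsilon_e-\bar\varepsilon_e)+\sum_{t\in T_{j+1}}\Big\langle\gamma_t,\sum_e\eta_e(t)u_e^j\Big\rangle\Big)\le\exp\Big(20\sum_e\lambda_e^2+20\sum_t\|\gamma_t\|^2\Big)\tag{8}$$

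for all numbers $\lambda_e$ and vectors $\gamma_t$. This also forces the prescribed marginals.

*Repair.* For each interior $t\in T_{j+1}$, let $d(t)$ be the sum of $\sum_e\eta_e(t)c_e^j$ over the two draws. Among the vectors $\xi\in[-J^{-2},J^{-2}]^E$ supported on $P_{j+1}(t)$, choose $\xi(t)$ minimizing $\|Vd(t)-V\xi\|_\infty$. Subtract $\xi_e(t)$ from the share of each $e\in P_{j+1}(t)$.

We stop at level $J$, so all shares stay within $1/J$ of $1/2$. By (3), for $t\in T_{j+1}$,

$$X^{j+1}(t)(i)-X^j(t)(i)=\sum_{\text{draws}}\sum_e\eta_e(t)\big(\langle\beta_i^j,u_e^j\rangle+z_e^j(i)\big)+\big(Vd(t)-V\xi(t)\big)(i),\tag{9}$$

with $d=\xi=0$ at $t=0,1$. Between the points of $T_{j+1}$ the identity extends by linear interpolation.

**Occupancy bounds**

Although the elements are dependent, those near a given time obey the same tail bounds as an independent sample.

**Proposition 5.1.** *Let $\zeta>0$. Each of the following holds with probability at least $1-e^{-\zeta}$.*

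*(i) For fixed $t\in[0,1]$ and fixed numbers $\varphi_e^j\in[0,1]$,*

$$\sum_{j=0}^J\ \sum_{e:\,t\in U_e^j}\varphi_e^j\lesssim\sum_{j=0}^J2^{-j}\sum_e\varphi_e^j+\zeta .$$

*(ii) For fixed $j$, a fixed interior $t\in T_j$ and a fixed $B\subseteq E$,*

$$2^{-j}|B|\lesssim|B\cap P_j(t)|+\zeta .$$

*Proof:* Follow one element and record only the outcomes of its draws. A *rule* chooses the probabilities of its second draws in $[\frac12-\frac1J,\frac12+\frac1J]$, as a function of this history. The *reference chain* always uses $1/2$. Under any rule, the probability of any continuation of a history is within factors $(1\pm2/J)^J$ of its reference probability. Hence the next two facts hold for all rules, up to constant factors.

First, given the history at any moment between levels $j'$ and $j'+1$,

$$\Pr(t\in U_e^j)\lesssim2^{j'-j}\qquad(j>j').\tag{10}$$

Indeed, in the reference chain the distribution of $e$ is a martingale, and its current density is at most $2^{j'+1}$. If $t\in U_e^j$, all its mass at level $j$ lies within $2^{1-j}$ of $t$.

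Second, in the reference chain, for interior $t\in T_j$,

$$2^{-j}/4\le\Pr(e\in P_j(t))\le2^{-j}/2.\tag{11}$$

We use induction on $j$. At an old point the probability halves at each level. A slot has expected mass $2^{-j}$, of which at most one half is due to pending states. So $e$ is settled in it with probability between $2^{-j}/2$ and $2^{-j}$. One quarter of this is the probability of becoming pending at its midpoint.

Now put $\Phi_e=\frac12\sum_j\varphi_e^j\mathbf 1[t\in U_e^j]$ in case (i), and $\Phi_e=-\mathbf 1[e\in B\cap P_j(t)]$ in case (ii). Let $H_e$ be the maximum, over all rules, of the conditional expectation of $\exp\Phi_e$ given the history of $e$. Repairs do not change $H_e$.

Let $H_e^0,H_e^1$ be its two possible values after a draw. Their ratio is bounded above and below by positive constants. This is clear in case (ii). In case (i) they share the factor from the past levels, and the remaining factor has expectation between 1 and a constant, by (10) and $\exp(1/2)<2$.

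By maximality, $H_e\ge\bar\varepsilon_eH_e^1+(1-\bar\varepsilon_e)H_e^0$. Since $\bar\varepsilon_e\in[\frac14,\frac34]$, strict concavity of the logarithm gives an absolute constant $\kappa>0$ with

$$\log H_e\ge\bar\varepsilon_e\log H_e^1+(1-\bar\varepsilon_e)\log H_e^0+20\kappa\log^2(H_e^1/H_e^0).$$

Apply (8) with $\lambda_e=\kappa\log(H_e^1/H_e^0)$ and $\gamma_t=0$. It shows that $\prod_eH_e^\kappa$ is a supermartingale. Therefore

$$\mathbb E\exp\Big(\kappa\sum_e\Phi_e\Big)\le\exp\Big(\kappa\sum_e(H_e^{\rm init}-1)\Big).\tag{12}$$

In case (i), let $j^*$ be the last level with $t\in U_e^j$. Telescoping gives

$$\exp\Phi_e-1\le\sum_{j\le j^*}\varphi_e^j\exp\big((j^*-j+1)/2\big).$$

By (10), it follows that $H_e^{\rm init}-1\lesssim\sum_j2^{-j}\varphi_e^j$. In case (ii), (11) gives $1-H_e^{\rm init}\gtrsim2^{-j}$ for $e\in B$, and $H_e^{\rm init}=1$ otherwise. Markov's inequality applied to (12) proves both claims. □

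**The repairs succeed**

**Proposition 5.2.** *With probability $1-o(1)$, every repair satisfies $\|Vd(t)-V\xi(t)\|_\infty\le1$.*

*Proof:* Fix $j$ and an interior $t\in T_{j+1}$, and put $p=2^{-j}$ and $P=P_{j+1}(t)$. All events below fail with probability $O(n^{-10})$, which allows a union bound over $j$, $t$ and $f\in E$.

First, we bound $d(t)$. By Theorem 4.2(c) and Proposition 5.1(i) with $\zeta=10J$,

$$\sum_{e:\,t\in U_e^j}c_e^j(f)^2\lesssim\frac{p^2J^3}L+\frac{p^2J^5}{L^2}\lesssim\frac{p^2J^3}L .$$

This sum is determined before the two draws. By (8), we obtain

$$\|d(t)\|_\infty\lesssim p\sqrt{J^4/L}\le pJ^{-4}.\tag{13}$$

Second, we show that, simultaneously for all $\omega$ with $\|\omega\|_1\le1$, the vector $\psi=V^T\omega\in[-1,1]^E$ satisfies

$$p\|\psi\|_1\lesssim J\Big(\sum_{e\in P}|\psi_e|+J\Big).\tag{14}$$

Fix $\gamma\in\{1,2^{-1},\dots,2^{-J}\}$. We have $\psi_e=\sum_l\sum_{\theta\ge\pi_l(e)}\omega(l,\theta)$. For each $l$, round the tail sums of the positive and negative parts of $\omega(l,\cdot)$ down to multiples of $\gamma/(4k)$. This produces a vector $\tilde\omega$ with $\|V^T\tilde\omega-\psi\|_\infty\le\gamma/4$.

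The vector $\tilde\omega$ is $\gamma/(4k)$ times a sum of at most $4k/\gamma$ signed unit vectors. Hence there are only $\exp O(J/\gamma)$ possible sets

$$B=\{e:|(V^T\tilde\omega)_e|\ge3\gamma/4\}.$$

Apply Proposition 5.1(ii) to all of them, with $\zeta$ a large multiple of $J/\gamma$. Since $\{|\psi|\ge\gamma\}\subseteq B\subseteq\{|\psi|\ge\gamma/2\}$, we get

$$p\gamma\,\#\{e:|\psi_e|\ge\gamma\}\lesssim\gamma|B\cap P|+J\lesssim\sum_{e\in P}|\psi_e|+J .$$

Summing over $\gamma$ proves (14), because the entries smaller than $2^{-J}$ contribute at most 1 to $\|\psi\|_1$.

Finally, by the minimax theorem,

$$\|Vd(t)-V\xi(t)\|_\infty=\max_{\|\omega\|_1\le1}\Big\{\langle\psi,d(t)\rangle-J^{-2}\sum_{e\in P}|\psi_e|\Big\}.$$

By (13) and (14), $\langle\psi,d(t)\rangle\lesssim J^{-3}(\sum_{e\in P}|\psi_e|+J)$. For large $n$ the maximum is therefore at most 1. □

## 6. The Ordering Theorem

We now add up the errors of all levels and convert the final distributions into a list.

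*Proof of Theorem 1.2:* Fix $t\in T_J$ and an index $i$. For a draw between levels $j$ and $j+1$ put

$$Y=\sum_e\eta_e(t)\big(\langle\beta_i^j,u_e^j\rangle+z_e^j(i)\big),\qquad Z_j=\|\beta_i^j\|^2+\sum_{e:\,t\in U_e^j}z_e^j(i)^2 .$$

The numbers $\eta_e(t)$ are the same convex combination, for all $e$, of their values at two adjacent points of $T_{j+1}$. Thus (8) gives $\mathbb E\exp(\lambda Y)\le\exp(20\lambda^2Z_j)$, conditionally on the past. Summing over all $2J$ draws, we obtain

$$\mathbb E\exp\Big(\lambda\sum Y-40\lambda^2\sum_jZ_j\Big)\le1.\tag{15}$$

Apply Proposition 5.1(i) to the numbers $z_e^j(i)^2$, divided by their upper bound $O(R^2)$. With Theorem 4.2(a) and (b), this gives $\sum_jZ_j\lesssim JR^2$, except with probability $n^{-10}$. Taking $\lambda=\pm1/R$ in (15), we get $|\sum Y|\lesssim JR$, except with probability $O(n^{-10})$.

There are $O(n^2)$ pairs $(t,i)$. By (9) and Proposition 5.2, with probability $1-o(1)$,

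$$\|X^J(t)\|_\infty\lesssim JR\qquad\text{for all }t\in T_J .$$

By Proposition 5.1(i), with probability $1-o(1)$ each $t\in T_J$ also lies in only $O(J)$ of the supports $U_e^J$. Fix an outcome with both properties.

Give each element the time $t_e=\max U_e^J$. For $t\notin U_e^J$ we have $\mathbf 1[t_e\le t]=F_e(t)$. Hence, for some $\Delta\lesssim JR$,

$$\big|\#\{e:t_e\le t,\ \pi_l(e)\le\theta\}-t\theta\big|\le\Delta\qquad\text{for all }t\in T_J,\ l,\ \theta.\tag{16}$$

List the elements by increasing time, breaking ties arbitrarily. Let $t'$ be the time of $e_m$ and put $t=t'-2^{-J}$. The first $m$ elements include all those with time at most $t$, and all have time at most $t'$. By (16), the number of them with $\pi_l(e)\le\theta$ lies in $[t\theta-\Delta,\ t'\theta+\Delta]$.

The case $\theta=n$ gives $tn-\Delta\le m\le t'n+\Delta$, so $m\theta/n$ lies in the same interval. Its length is at most $2\Delta+1=O(\log n\log\log n)$. □

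Together with Propositions 3.1 and 3.2, this proves Theorem 1.1.

**What remains open**

We have not removed the factor $\log\log n$. It arises because our repairs only handle corrections that are polylogarithmically small. Proposition 4.1 uses a fixed point theorem, so we do not claim a polynomial algorithm, and the constants are not intended for rosters of practical size. Finally, the lower bound needs a growing number of shifts. For a fixed set of shifts, the Steinitz lemma [12] already bounds the imbalance independently of $N$.
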